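# Two Nodes Suffice: A Short Proof That Graph Neural Networks Can Escape Oversmoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The node features of a deep Graph Neural Network (GNN) tend to become alike, an effect called *oversmoothing*. The main theorem of Zhuo et al. (2024) states that suitable weights prevent this in linear GNNs: if the input has rank greater than one, then the Dirichlet energy, its normalized version and the Mean Average Distance can all be kept above a positive constant. We give an elementary proof. Each weight is a change of basis that pins the features of two nodes, and all three bounds are read off from those two rows. No eigenvector, matrix square root or convergence argument is needed. The theorem as printed omits a hypothesis, since it fails for GCN on a complete graph. Our proof identifies the missing condition exactly, and so covers every case in which the statement is true. For invertible aggregation operators, the same proof applies to ReLU networks.

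**Keywords:** Graph neural networks, Oversmoothing, Dirichlet energy.

## 1. Introduction

Message-passing GNNs, such as GCN (Kipf and Welling, 2017) and GAT (Veličković et al., 2018), are a standard tool for learning on graphs. Each layer averages features over neighborhoods and then multiplies them by a weight matrix. Repeated averaging aligns the features of all nodes (Li et al., 2018), and this oversmoothing is often blamed for the poor accuracy of deep GNNs.

Zhuo et al. (2024, Theorem 4) argued that freely chosen weights can stop this process at every depth. Their construction uses an eigendecomposition of the aggregation operator. Some real use of the weights is needed: two of the three metrics in their theorem are scale invariant, so amplifying the features achieves nothing for them.

In this paper, we show that it is enough to control two nodes. If two nodes have linearly independent features, a change of basis sends these features to $e_1$ and $e_2$. The two nodes are then orthogonal, which bounds the Mean Average Distance. Every feature channel also vanishes at one of them, which bounds the Dirichlet energy. Our contributions are the following:

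- We give a short proof of the theorem that uses no spectral information about the aggregation operator.
- We show that the printed statement needs one more hypothesis, namely that aggregation does not collapse the features exactly after finitely many steps. This hypothesis is necessary and sufficient, and it is automatic for invertible operators.
- We obtain from the same proof the version for layer-dependent operators and an extension to nonlinear activations.

## 2. Related Work

**Theory of Oversmoothing.** Oono and Suzuki (2020) and Cai and Wang (2020) proved exponential smoothing under norm bounds on the weights. Roth and Liebig (2023) and Zhang et al. (2026) studied the collapse of normalized features under generic or random weights. Roth and Liebig also noted the exceptional case in which the weights annihilate the dominant component of the signal.

**Escaping Oversmoothing.** The closest work is Zhuo et al. (2024), to whom the statement and the idea of choosing each weight from the current features are due. Epping et al. (2024) found a non-oversmoothing phase in infinitely wide random GCNs. Park et al. (2025) observed that weights can amplify any differences that aggregation has not erased entirely. Scholkemper et al. (2025) proved that batch normalization prevents complete collapse in linearized GNNs, under a rank condition that plays the role of our extra hypothesis. Centering confines each channel to a hyperplane that misses the smooth direction. Our energy bound is of the same kind, with a sign condition in place of the hyperplane.

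**Simultaneous Iteration.** Renormalizing a block of vectors by elimination after each multiplication is a classical device in eigenvalue computation, going back to the staircase iteration of Bauer (1957). Our weights are a two-row version of this device. What we add is the observation that it gives all three oversmoothing bounds directly, under an exact hypothesis.

## 3. Preliminaries

### 3.1. Notations and Assumption

Consider an undirected graph on $N$ nodes with adjacency matrix $A\in\{0,1\}^{N\times N}$ and input features $X\in\mathbb R^{N\times d}$. Write $\mathbf 1$ for the all-ones vector, and put

$$D=\mathrm{diag}(A\mathbf 1),\qquad L=D-A,\qquad L_{sym}=D^{-1/2}LD^{-1/2},\qquad L_{rw}=D^{-1}L.$$

The $i$-th row of a matrix $Y$ is $Y_i$, and $e_1,\dots,e_d$ are the standard row vectors. A vector is *positive* if all its entries are strictly positive. As in Zhuo et al. (2024), we assume the following throughout.

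**Assumption 1** *Every node carries a self-loop, and the graph is connected.*

### 3.2. Graph Neural Networks

Starting from $X^{(1)}=X$, the network computes

$$X^{(k+1)}=\sigma(PX^{(k)}W^{(k)}),\qquad W^{(k)}\in\mathbb R^{d\times d}. \tag{1}$$

The entrywise activation $\sigma$ is the identity except in Corollary 5. In the linear case,

$$X^{(k+1)}=P^kX\,W^{(1)}\cdots W^{(k)}. \tag{2}$$

Zhuo et al. take $P$ from the class $\mathcal P$ of matrices with spectral radius one that satisfy $bP\ge A$ entrywise for some $b>0$. We allow any real $N\times N$ matrix.

### 3.3. Metrics for Oversmoothing

The Dirichlet energy (Cai and Wang, 2020) and the Mean Average Distance (Chen et al., 2020), in the form used by Zhuo et al., are

$$E(Z)=\mathrm{Tr}(Z^\top\Delta Z),\qquad \mathrm{MAD}(Z)=\frac1{N(N-1)}\sum_{i,j}\bigl(1-\cos(Z_i,Z_j)\bigr),$$

where the cosine is $0$ if either row is zero. Thus $E(Z)$ is the sum of $z^\top\Delta z$ over the columns $z$ of $Z$, and every term of $\mathrm{MAD}(Z)$ is nonnegative. We use one property of $\Delta$.

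**Assumption 2** *There is a positive vector $s$ such that $z^\top\Delta z\ge0$ for all $z$, with equality only if $z$ is a multiple of $s$.*

Since $z^\top Lz=\frac12\sum_{i,j}A_{ij}(z_i-z_j)^2$ and the graph is connected, this holds for $L$ with $s=\mathbf 1$ and for $L_{sym}$ with $s=D^{1/2}\mathbf 1$. It also covers $L_{rw}$ in the degree-weighted inner product, because $DL_{rw}=L$. The unweighted form $z^\top L_{rw}z$, which Zhuo et al. also permit, can be negative. Proposition 6 treats that form, and every other $\Delta$, without Assumption 2.

We say that a sequence of weights *escapes oversmoothing* if, for some $a>0$,

$$E(X^{(k)}),\quad E\Bigl(\frac{X^{(k)}}{\|X^{(k)}\|_F}\Bigr),\quad \mathrm{MAD}(X^{(k)})\ >\ a\qquad\text{for all }k\ge1. \tag{3}$$

Theorem 4 of Zhuo et al. asserts that such weights exist whenever $P\in\mathcal P$ and $\mathrm{Rank}(X)>1$.

## 4. Revisiting Oversmoothing from a Two-Node Perspective

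We first describe a situation in which no weights can help. We then state that it is the only one.

### 4.1. Oversmoothing with Collapsed Features

**Definition 1** *A matrix $Y\in\mathbb R^{N\times d}$ is collapsed if $Y=vc$ for a positive column vector $v$ and a row vector $c$, possibly zero.*

If $Y=vc$ is collapsed, so is $YW=v(cW)$. For invertible $W$, it follows that $YW$ is collapsed exactly when $Y$ is.

**Proposition 2** *If $P^kX$ is collapsed for some $k\ge1$, then no weights escape oversmoothing.*

*Proof.* By (2), $X^{(k+1)}=vc$ is collapsed. Its energy is zero if $c=0$, and its MAD is zero if $c\ne0$. ∎

**Remark.** On the complete graph with self-loops, the GCN operator is $P=I-L_{sym}=\mathbf 1\mathbf 1^\top/N$, which lies in $\mathcal P$. Here $PX$ is collapsed for every $X$. Hence $P\in\mathcal P$ and $\mathrm{Rank}(X)>1$ do not imply (3), and any correct version of the theorem must exclude collapse.

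### 4.2. Oversmoothing with Freely Chosen Weights

**Theorem 3** *Let $\mathrm{Rank}(X)>1$. Weights that escape oversmoothing exist if and only if none of $PX,P^2X,\dots$ is collapsed, and they can then be chosen invertible. In particular, they exist whenever $P$ is invertible.*

The proof is in Section 5.1.

**Remark.** A matrix of rank greater than one is never collapsed, so the hypothesis is usually easy to check. The kernel of $P^k$ stops growing by $k=N$, so $\mathrm{Rank}(P^NX)>1$ suffices. If $P$ is diagonalizable, the kernel stops growing at $k=1$, so $\mathrm{Rank}(PX)>1$ suffices. This includes all the operators $I-\alpha L_{sym}$ and $I-\alpha L_{rw}$.

The same proof gives two corollaries. The first is the exact form of Corollary 5 of Zhuo et al. The second applies to ReLU, LeakyReLU and tanh.

**Corollary 4** *Let $X^{(k+1)}=P_kX^{(k)}W^{(k)}$ for a given sequence of real matrices $P_k$, and let $\mathrm{Rank}(X)>1$. Weights that escape oversmoothing exist if and only if no $P_k\cdots P_1X$ is collapsed.*

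**Corollary 5** *Let $X^{(k+1)}=\sigma(P_kX^{(k)}W^{(k)})$ for a given sequence of invertible matrices $P_k$, where $\sigma(0)=0\ne\sigma(1)$. If $\mathrm{Rank}(X)>1$, then weights that escape oversmoothing exist.*

Appendix A gives the details.

### 4.3. Oversmoothing with Indefinite Energies

Without Assumption 2, the printed statement can fail for a second reason. Take the three-node path with self-loops and $\Delta=L_{rw}$. The vector $z=(5,6,5)^\top$ has $L_{rw}z=(-\frac12,\frac23,-\frac12)^\top$, so the rank-two input $X=[\mathbf 1,z]$ has $E(X)=-1$. For completeness, we record exactly when (3) can be achieved for such forms.

**Proposition 6** *Let $\Delta$ be any real $N\times N$ matrix and let $\mathrm{Rank}(X)>1$. Weights that escape oversmoothing exist if and only if no $P^kX$ is collapsed, $E(X)>0$, and $\inf_{k\ge1}m_k>0$. Here $m_k$ is the maximum of $x^\top\Delta x$ over unit vectors $x$ in the column space of $P^kX$.*

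This is proved in Appendix A and is not used for Theorem 3.

## 5. Building Non-oversmoothing GNNs with Two Pinned Nodes

### 5.1. Proof of Theorem 3

Necessity is Proposition 2. If $P$ is invertible, every $P^kX$ has rank greater than one and so is not collapsed. It remains to construct the weights when no $P^kX$ is collapsed.

**Construction of the weight $W^{(k)}$.** Suppose that the earlier weights have been chosen and are invertible. Then

$$Y=PX^{(k)}=P^kXW^{(1)}\cdots W^{(k-1)}$$

is not collapsed. So it has a row $Y_i\ne0$ and a row $Y_j$ that is not a positive multiple of $Y_i$. Either these rows are independent, or $Y_j=-tY_i$ with $t\ge0$. Let $W^{(k)}$ be a change of basis that sends $Y_i$ to $e_1$ and, in the first case, $Y_j$ to $e_2$. The next layer $Z=X^{(k+1)}=YW^{(k)}$ satisfies

$$Z_i=e_1,\qquad Z_j=e_2\ \text{ or }\ Z_j=-te_1. \tag{4}$$

**The rows bound MAD.** By (4), $\cos(Z_i,Z_j)\le0$. Keeping only the terms $(i,j)$ and $(j,i)$ gives

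$$\mathrm{MAD}(Z)\ge\frac2{N(N-1)}. \tag{5}$$

**The columns bound the energy.** By (4), every column $z$ of $Z$ has $z_iz_j\le0$, and hence

$$\min_l z_l\le0\le\max_l z_l. \tag{6}$$

The unit vectors satisfying (6) form a compact set that contains no multiple of the positive vector $s$. So $z^\top\Delta z$ has a minimum $\gamma>0$ on this set, and $\gamma$ depends only on $\Delta$. Summing over the columns gives $E(Z)\ge\gamma\|Z\|_F^2$. Since $\|Z\|_F\ge\|Z_i\|_2=1$,

$$E(Z)\ \ge\ E\Bigl(\frac Z{\|Z\|_F}\Bigr)\ \ge\ \gamma. \tag{7}$$

**The input layer.** Since $\mathrm{Rank}(X)>1$, some column of $X$ is not a multiple of $s$, and some two rows are independent. So all three metrics are positive at $k=1$. Any $a>0$ below these three values, $\gamma$ and $2/(N(N-1))$ satisfies (3). ∎

### 5.2. Comparison with Other Arguments

**Eigendecomposition.** The original construction requires the eigendecomposition of the $N\times N$ matrix $P$, as Zhuo et al. explain in their Section 5.1. We rely on that description, since their appendix was not available to us. Our weight is determined by two rows of the current features, and $P$ need not be symmetric, diagonalizable or nonnegative.

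**Whitening.** The simplest earlier route that we know is Proposition 6 of Zhuo et al., which obtains the three bounds by multiplying each layer $Y$ by $(Y^\top Y)^{-1/2}$. This uses the spectral theorem, and the inverse exists only when $Y$ has full column rank. Whitening also normalizes columns, whereas MAD concerns rows, so a further argument must produce two rows at a uniformly positive angle. In (4), those rows are given by the construction.

**Removing the dominant component.** One could instead develop the exceptional case noted by Roth and Liebig (2023). For $P\in\mathcal P$, this calls on Perron–Frobenius theory, and it relies on a subspace that is invariant under every layer. A changing operator or a nonlinear activation need not preserve that subspace. Our argument needs no invariant subspace, which is why both corollaries follow at once.

## 6. Conclusions

Pinning two nodes per layer is enough to keep the three oversmoothing metrics bounded below. For the usual Dirichlet energies, the only obstruction in a linear GNN is exact collapse at a finite depth. The result is an existence statement: the weights depend on the input, and we make no claim about their conditioning or about accuracy. That two nodes suffice also shows how little (3) demands of the remaining nodes, in line with the criticism of these metrics by Zhang et al. (2026).

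## Appendix A. Remaining Proofs

### A.1. Proof of Corollary 4

Replace $P^k$ by $P_k\cdots P_1$ in (2), in Proposition 2 and in Section 5.1, and take $Y=P_kX^{(k)}$. Nothing else changes. ∎

### A.2. Proof of Corollary 5

Suppose that $\mathrm{Rank}(X^{(k)})>1$, as holds for $k=1$. Then $P_kX^{(k)}$ has two independent rows, say rows $i$ and $j$. Let $W^{(k)}$ send them to $e_1$ and $e_2$. After the activation, $Z=X^{(k+1)}$ has

$$Z_i=\sigma(1)e_1,\qquad Z_j=\sigma(1)e_2.$$

So $\mathrm{Rank}(Z)>1$ and the induction continues. These two rows are orthogonal, which gives (5). Every column vanishes in one of them, so it satisfies (6). Hence $E(Z)\ge\gamma\|Z\|_F^2\ge2\gamma\,\sigma(1)^2$. The input layer is handled as in Section 5.1. ∎

### A.3. Proof of Proposition 6

**Necessity.** The proof of Proposition 2 holds for every $\Delta$, and $E(X)>0$ is part of (3). By (2), the columns of $X^{(k+1)}$ lie in the column space of $P^kX$. Its normalized energy is therefore at most $m_k$, so $m_k>a$ for all $k$.

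**Sufficiency.** Put $m=\inf_k m_k$ and $\varepsilon=\sqrt{m/(2\|\Delta\|_2)}$. Suppose that the earlier weights are invertible. Then $Y=PX^{(k)}$ is not collapsed and has the same column space as $P^kX$. Choose a unit vector $x=Yw$ with $x^\top\Delta x\ge m$, and an index $i$ with $x_i\ne0$.

Since $Y_iw\ne0$, the vector $w$ followed by a basis of the hyperplane $\{u:Y_iu=0\}$ is a basis of $\mathbb R^d$. Use these vectors as the columns of $W^{(k)}$. Then $Z=YW^{(k)}=[x,R]$ with $R_i=0$. There are two cases.

- If $R=0$, then some $j\ne i$ has $x_ix_j\le0$, because $Z$ is not collapsed. Thus $\cos(Z_i,Z_j)\le0$.
- If $R\ne0$, rescale the last $d-1$ columns of $W^{(k)}$ so that $\|R\|_F=\varepsilon$. Since $\sum_j\|R_j\|_2^2=\varepsilon^2\sum_jx_j^2$, some $j$ has $\|R_j\|_2\ge\varepsilon|x_j|$, and necessarily $j\ne i$. As $Z_i=x_ie_1$, we get $\cos(Z_i,Z_j)\le(1+\varepsilon^2)^{-1/2}$.

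In both cases $W^{(k)}$ is invertible, and

$$E(Z)\ge m-\|\Delta\|_2\,\varepsilon^2=\frac m2,\qquad \|Z\|_F^2\le1+\varepsilon^2,\qquad \mathrm{MAD}(Z)\ge\frac{2\bigl(1-(1+\varepsilon^2)^{-1/2}\bigr)}{N(N-1)}.$$

These bounds do not depend on $k$. At the input layer, $E(X)>0$ by hypothesis, and $\mathrm{MAD}(X)>0$ because $\mathrm{Rank}(X)>1$. This proves (3). ∎
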